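# Twin-run discrepancy as an early stopping rule in RKHS: a sharp oracle inequality for smooth convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study early stopping of gradient descent in a reproducing kernel Hilbert space (RKHS) under random design. The loss is smooth and locally strongly convex, for example the least-squares or logistic loss. A second run on a random half of the sample decides when to stop and which two iterates to average. We assume two-sided polynomial eigenvalue decay, a target whose smoothness exceeds the sup-norm embedding exponent of the kernel, and non-degenerate noise with moments of all orders. The expected risk is then within $C/n$ of that of the best full-sample iterate, with leading constant one. For least squares the comparison is over all iterations, and the order $1/n$ is optimal. For other losses it is over a range polynomially longer than the run. The rule uses neither the eigenvalues nor the noise level.

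**Keywords.** Non-parametric regression, kernels, stopping rules, oracle inequalities, resampling.

## 1 Introduction

Many learning methods fit a function by running gradient descent on an empirical risk. In an RKHS the iterates first approach the target and later fit the noise. An early stopping rule (ESR) chooses the number of iterations from the data. Its natural benchmark is the oracle, which chooses this number knowing the distribution.

Three lines of work address this problem. The first balances upper bounds on bias and variance, for least squares [2, 3] or for general losses [4]. It gives worst-case rates over a known class.

The second is the discrepancy principle [5], which monitors the residuals. Averyanov and Celisse [1] smoothed the residuals and stated an oracle inequality with leading constant at least $4$ and remainder $C/n$. Smoothing was developed further in [6, 7], and Nguyen and Mücke [8] obtained minimax rates for every smoothness level of the well-specified model. These guarantees concern least squares and hold up to multiplicative constants.

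The third line estimates the risk. Hold-out [9] competes with estimators trained on part of the sample. Kneip [10] and Bellec and Yang [11] compete with full-sample estimators, and [11] reaches leading constant one with remainder $C/n$. It is the closest result to ours. It requires ordered *linear* smoothers, a fixed design and Gaussian noise of known variance.

The present work proves an inequality with constant one and remainder $C/n$ for the out-of-sample risk of gradient descent with a general smooth convex loss. The iterates are then non-linear in the labels, and there is no spectral filter. The result holds under the assumptions of Section 2, and for non-quadratic losses the oracle ranges over polynomially many iterations. The rule costs two gradient runs.

The proof rests on two facts. Squared distances along the non-linear population path are comparable to a superadditive function. The fluctuations around this path can be linearized, together with their increments, to accuracy $n^{-1/2}$.

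Several ingredients are borrowed. Our penalty is a single draw of Efron's resampling penalty [12], with the half-sample weights studied by Arlot [13]. Averaging two candidates comes from the star, greedy $Q$-aggregation and midpoint estimators [14, 15, 16]. The stopping time plays the role of the critical time in [3] and of the emergency stop in [7]. Comparison with the population path goes back at least to [2].

Section 2 gives the framework and Section 3 the rule and the results. The proofs are in Section 4.

## 2 Statistical framework

We observe $n\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)\sim P$. Let $\mathcal H$ be a separable RKHS with norm $\|\cdot\|$ and measurable kernel $\mathbb K$ such that $\mathbb K(x,x)\le1$, and put $k_x=\mathbb K(\cdot,x)$. We write $\|\cdot\|_P$ and $\|\cdot\|_n$ for the $L_2$ norms of $P$ and of the empirical measure $P_n$. The kernel integral operator is $B$.

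For a loss $\ell(y,b)$, primes denote derivatives in $b$. The empirical risk is $R(f)=\frac1n\sum_i\ell(Y_i,f(X_i))$. Gradient descent with a fixed step-size $\eta\in(0,1/2]$ is
$$f_1=0,\qquad f_{t+1}=f_t-\eta\nabla R(f_t)=f_t-\frac\eta n\sum_{i=1}^n\ell'(Y_i,f_t(X_i))\,k_{X_i}.$$

We make the following assumptions.

- **(A1)** The eigenvalues of $B$ satisfy $\mu_i\asymp i^{-1/s}$ for some $s\in(0,1)$.
- **(A2)** For some $a\in[s,1]$, we have $\|f\|_\infty^2\le Ct^a(\|f\|_P^2+\|f\|^2/t)$ for all $f\in\mathcal H$ and $t\ge1$.
- **(A3)** We have $\ell''\le1$, and $\ell''(y,\cdot)$ is Lipschitz uniformly in $y$. For every $M$, $\inf_{y,\,|b|\le M}\ell''(y,b)>0$.
- **(A4)** There is a function $f^*$ such that $\varepsilon=-\ell'(Y,f^*(X))$ satisfies $\mathbb E[\varepsilon|X]=0$, $\mathbb E[\varepsilon^2|X]\ge c>0$ and $\mathbb E[|\varepsilon|^p|X]\le C_p$ for all $p$.
- **(A5)** We have $f^*=B^{\theta/2}\varphi$ with $\|\varphi\|_P\le M_0$ and $\theta>a$. Unless $\ell$ is the least-squares loss $\frac12(y-b)^2$, we also require $\theta\le1$.

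The excess risk is $L(f)=P[\ell(Y,f(X))-\ell(Y,f^*(X))]\ge0$. For least squares it equals $\frac12\|f-f^*\|_P^2$.

Assumption (A2) is an embedding condition of the type used in [17], and it always holds with $a=1$. For a Sobolev kernel of order $m>d/2$ on $[0,1]^d$, with a design density bounded above and below, (A1) and (A2) hold with $a=s=d/(2m)$. The kernel $\min(x,x')$ used in [1] has $a=s=1/2$.

The value $\theta=1$ corresponds to $f^*\in\mathcal H$, and $\theta<1$ allows $f^*\notin\mathcal H$. The noise may be heteroscedastic. The logistic loss satisfies (A3), and $f^*$ is then the log-odds function.

## 3 Main results

### 3.1 Previous stopping rule

For least squares, the rule of [1] weights the residuals by a power of the Gram eigenvalues. It stops when the weighted empirical risk falls below a threshold built from these eigenvalues and the known noise variance. Theorem 3.3 of [1] states that, for Gaussian noise, a polynomial decay kernel and $f^*\in\mathcal H$, the stopped iterate has in-sample risk at most
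$$\hat C_1\inf_t\mathbb E_\varepsilon\|f_t-f^*\|_n^2+\hat C_2/n,\qquad \hat C_1\ge4 .$$
For the $L_2(P)$ error, Theorem 3.2 of [1] gives a rate, attained by a different rule with a non-computable threshold.

### 3.2 Polynomial decay kernels

Draw $W_1,\dots,W_n$ independently and uniformly from $\{0,2\}$, independently of the data. Let $\tilde f_t$ be gradient descent, with the same starting point and step-size, on
$$R^W(f)=\frac1n\sum_iW_i\,\ell(Y_i,f(X_i)).$$
Both runs are stopped at
$$\hat T=\min\{t\ge1:\ t^\theta\|\tilde f_t-f_t\|_n^2\ge\log n\}\wedge\lceil n^{1/\theta}\rceil.\tag{1}$$
Define
$$\mathrm{crit}(t)=R(f_t)+R(\tilde f_t)-R^W(\tilde f_t),\qquad J_n(u,t)=\tfrac12R(f_u)+\tfrac12R(f_t)-R\big(\tfrac{f_u+f_t}2\big),$$
and select, breaking ties by the smallest index,
$$\hat t\in\arg\min_{t\le\hat T}\mathrm{crit}(t),\qquad \hat u\in\arg\min_{u\le\hat T}\{\mathrm{crit}(u)-J_n(\hat t,u)\},\qquad \hat f=\frac{f_{\hat t}+f_{\hat u}}2.\tag{2}$$

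The only parameter of the rule is $\theta$, a lower bound on the smoothness. If $a<1$, the choice $\theta=1$ covers every $f^*\in\mathcal H$.

**Theorem 3.1.** *Assume (A1)–(A5) and fix $0<\tau<1/(a+s)$. There is a constant $C$, depending only on $\eta$, $\tau$ and the constants in the assumptions, such that the following hold for all $n\geq 2$.*

*(i) The averaged estimator satisfies*
$$\mathbb EL(\hat f)\le\min_{t\le n^\tau}\mathbb EL(f_t)+\frac Cn .$$

*(ii) For every $\kappa\in(0,1]$, the single iterate satisfies*
$$\mathbb EL(f_{\hat t})\le(1+\kappa)\min_{t\le n^\tau}\mathbb EL(f_t)+\frac C{\kappa n}.$$

*(iii) With probability at least $1-Cn^{-2}$, we have $\hat T\le C(n\log n)^{1/(\theta+s)}$.*

*(iv) For least squares, (i) and (ii) hold with the infimum over all $t\ge1$. They also hold, again over all $t\ge 1$, with $\|f-f^*\|_n^2$ in place of $L(f)$.*

Expectations are over the design, the labels and the weights. Since $\theta>a$, one can take $\tau>1/(\theta+s)$. The oracle then has access to polynomially more iterates than the rule computes.

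Part (iv) replaces the constant $\hat C_1\ge4$ of [1] by $1$, under a random design. The same computable rule also attains the rate in Theorem 3.2 of [1].

**Corollary 3.2.** *Assume (A1)–(A5) for least squares, and let $f^*=B^\nu\varphi'$ with $2\nu\ge\theta$ and $\|\varphi'\|_P\le M_0$. Then $\mathbb E\|\hat f-f^*\|_P^2\le C_\nu n^{-2\nu/(2\nu+s)}$.*

The order of the remainder cannot be improved.

**Proposition 3.3.** *Assume (A1) and (A2), and consider least squares with standard Gaussian noise. Fix $\theta>a$ and $M_0>0$. There is $c>0$ such that, for all large $n$ and every estimator $\check f$, some $f^*$ satisfying (A5) has $\mathbb EL(\check f)\ge\inf_t\mathbb EL(f_t)+c/n$.*

## 4 Proofs

### 4.1 Notation and tools

We absorb $\eta$ into $\ell$, which leaves (1) and (2) unchanged. The step-size is now $1$ and $\ell''\le1/2$. We abbreviate $\ell(Y,f(X))$ to $\ell(f)$, and likewise for derivatives.

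Enlarging $\tau$ if necessary, assume $\tau>1/(\theta+s)$. Put $T=\lfloor n^\tau\rfloor$ and $\rho_t=\sqrt{t^s/n}$. Fix $\gamma\in(0,1/16]$ with $8\gamma\le\theta-a$ and $\tau(a+s+8\gamma)\le1$. For $t\le T$,
$$t^{a/2}\rho_t\le T^{-4\gamma},\qquad t^{(a-\theta)/2}\le t^{-4\gamma}.\tag{3}$$

**Crude bounds.** Let $|\psi|\le1$. By (A2) and (A5), the component of $\psi(B)f^*$ on the eigenvalues in $[1/t,2/t)$ has sup-norm at most $Ct^{(a-\theta)/2}$. Summing over dyadic $t$ gives
$$\|\psi(B)f^*\|_\infty\le C.\tag{4}$$
In particular $f^*$ is bounded. We always have $L(f)\le\|f-f^*\|_P^2$, and $L(f)\asymp\|f-f^*\|_P^2$ on uniformly bounded sets of functions.

Gradient norms do not increase along gradient descent on a convex $\frac12$-smooth function. Hence
$$\max_{j\le t}\|f_j-f^*\|_\infty\le Ct(1+P_n|\varepsilon|).\tag{5}$$
This proves the theorem for bounded $n$, so we take $n$ large from now on.

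**Norms.** Let $\Sigma=P[k_X\otimes k_X]$ and $H=P[\ell''(f^*)k_X\otimes k_X]$, so that $c\Sigma\preceq H\preceq\Sigma/2$. Set
$$Q_t=H+t^{-1}I,\qquad |f|_t=\|Q_t^{1/2}f\|,\qquad |f|_t^*=\|Q_t^{-1/2}f\|.$$
Then $\|f\|_P\le C|f|_t$, $\|f\|_\infty\le Ct^{a/2}|f|_t$, $|k_x|_t^*\le Ct^{a/2}$ and $P(|k_X|_t^*)^2\le Ct^s$.

Put $r_j=(I-H)^j$ and $h_t=\sum_{j=0}^{t-2}r_j$. For $j<t$, $u\le t$ and $\vartheta=1-u/t$, spectral calculus gives the operator norm bounds
$$\|Q_tr_j\|\le\frac2{j+1},\qquad\|Q_th_t\|\le2,\qquad\|Q_t(h_t-h_u)\|\le4\vartheta.\tag{6}$$

For a sequence $(x_t)$ write $\dot x_t=x_{t+1}-x_t$ and
$$[x]_t=|x_t|_t+t|\dot x_t|_t,\qquad[x]_t^*=|x_t|_t^*+t|\dot x_t|_t^*,\qquad x_t^\sharp=|x_t|+t|\dot x_t|.$$
The last expression is pointwise. We have $(xy)^\sharp\le x^\sharp y^\sharp$ and $\langle x,y\rangle^\sharp\le[x]^*[y]$. If $F$ is Lipschitz and $F(0)=0$, then $F(x)^\sharp\le\mathrm{Lip}(F)\,x^\sharp$.

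**Stochastic order.** We write $Z=\mathcal O(x)$ if $\|Z\|_{L^p}\le C_px$ for every $p$, uniformly in $n$ and in time indices up to $T$. If $Z_t=\mathcal O(t^{-\delta})$ with $\delta>0$, then $\max_t|Z_t|=\mathcal O(1)$, by summing $p$-th moments.

An event is *overwhelming* if it fails with probability at most $C_pn^{-p}$ for every $p$. By (5), the complement of such an event contributes at most $C/n$ to the risk of $\hat f$, of $f_{\hat t}$, or of $f_t$ with $t\le T$.

**Three known inequalities.** From now on $P$ and $P_n$ also integrate the weight $W$.

*Rosenthal's inequality* in Hilbert space [18] states that, for independent centred $\xi_i$ and $p\ge2$,
$$\mathbb E\Big\|\sum\xi_i\Big\|^p\le C_p\Big[\Big(\sum\mathbb E\|\xi_i\|^2\Big)^{p/2}+\sum\mathbb E\|\xi_i\|^p\Big].$$
Consequently, if $\|\xi\|\le(1+\varepsilon^2)\psi(X)$, then
$$\|(P_n-P)\xi\|=\mathcal O\big(\|\psi\|_P/\sqrt n+\|\psi\|_\infty/n\big).\tag{7}$$

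*Whittle's inequalities* [19] state that, for independent centred real $\xi_i$ with uniformly bounded moments of each order,
$$\sum_ib_i\xi_i=\mathcal O\Big(\big(\textstyle\sum b_i^2\big)^{1/2}\Big),\qquad\sum_{i\ne j}b_{ij}\xi_i\xi_j=\mathcal O\Big(\big(\textstyle\sum b_{ij}^2\big)^{1/2}\Big).\tag{8}$$

*The operator Bernstein inequality* [20] is used in the following form. Let $A_i$ be i.i.d. centred self-adjoint operators with $\|A_i\|\le M$, $\|\mathbb EA_i^2\|\le M$ and $\operatorname{tr}\mathbb EA_i^2\le MN$, where $M,N\ge1$. Then $\mathbb P(\|n^{-1}\sum A_i\|>x)\le CNe^{-cnx^2/M}$ for $x\le1$.

Take a fixed function $\omega$ of $(X,Y,W)$ with $|\omega|\le1$. Apply this inequality to the centred version of $\omega\,Q_t^{-1/2}k_X\otimes Q_t^{-1/2}k_X$, with $M=Ct^a$ and $N=Ct^s$. With overwhelming probability,
$$|(P_n-P)[\omega fg]|\le\Delta_t|f|_t|g|_t\quad\text{for all }f,g\in\mathcal H,\qquad\Delta_t=\sqrt{t^a/n}\,\log n.\tag{9}$$
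In particular, $K=\sup_f\|f\|_n^2/|f|_T^2$ is at most $C$ with overwhelming probability. It is always at most $CT^a$, so $K=\mathcal O(1)$.

For $V\in\{1,W,W-1\}$ let $\zeta^V=P_n[V\varepsilon k_X]$.

**Lemma 4.1.** *Let $t\le T$ and let $A$ be deterministic with $0\preceq A\preceq Q_t^{-1}$. Then*
$$\langle\zeta^{V'},A\zeta^V\rangle=\tfrac1n\mathbb E[VV']\,P[\varepsilon^2\langle k_X,Ak_X\rangle]+\mathcal O(\rho_t/\sqrt n).$$
*In particular $|\zeta^V|_t^*=\mathcal O(\rho_t)$.*

*Proof.* Expand the double sum. The diagonal has the stated mean, and its fluctuation is $\mathcal O(1/n)$ by (7) and (3).

For the remaining terms, condition on the design and use (8) and polarization. Their conditional $L^p$ norm is at most $C_p/n$ times the square root of
$$n^{-2}\sum_{i,j}\langle k_{X_i},Ak_{X_j}\rangle^2=P_n\|Ak_X\|_n^2\le K\,P_n(|k_X|_t^*)^2=\mathcal O(t^s).$$
The last step uses (7). ∎

Call a symmetric function $S\ge0$ *superadditive* if $S(u,j)+S(j,t)\le S(u,t)$ for $u\le j\le t$. The next lemma combines the maximal inequality of Móricz [21] with peeling.

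**Lemma 4.2.** *Let $S$ be superadditive and suppose $\|G_t-G_u\|_{L^4}^2\le S(u,t)/n$ for $u,t\le T$. For every $t_\circ\le T$ and $\kappa>0$,*
$$\mathbb E\max_{t\le T}\{|G_t-G_{t_\circ}|-\kappa S(t_\circ,t)\}\le C/(\kappa n).$$

*Proof.* By symmetry, consider $t\ge t_\circ$. Let $I_x=\{t\ge t_\circ:S(t_\circ,t)<x\}$. For $t\in I_x$, let $\pi_k(t)$ be the first index of $I_x$ with the same value of $\lfloor2^kS(t_\circ,\cdot)/x\rfloor$ as $t$.

There are at most $2^k$ pairs $(\pi_{k-1}(t),\pi_k(t))$, and each has $S\le2^{1-k}x$. Also $\pi_0(t)=t_\circ$, and $G_{\pi_k(t)}=G_t$ almost surely for large $k$. So $M_x=\max_{I_x}|G_t-G_{t_\circ}|$ satisfies
$$\|M_x\|_{L^4}\le\sum_{k\ge1}2^{k/4}\sqrt{2^{1-k}x/n}\le C\sqrt{x/n}.$$
With $x_j=2^j/(\kappa^2n)$, the required expectation is at most
$$\mathbb EM_{x_0}+\sum_{j\ge1}\frac{\mathbb EM_{x_j}^4}{(\kappa x_{j-1})^3}\le \frac C{\kappa n}.\qquad∎$$

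### 4.2 The population path

Let $\bar f_1=0$, $g_t=\nabla L(\bar f_t)$ and $\bar f_{t+1}=\bar f_t-g_t$. Put $e_t=\bar f_t-f^*$. Relation (11) below takes the place of the ordering of linear smoothers used in [10, 11].

**Lemma 4.3.** *For all $1\le u\le t$,*
$$\|e_t^\sharp\|_P\le Ct^{-\theta/2},\qquad\|e_t^\sharp\|_\infty+\sum_{j\ge t}\|g_j\|_\infty\le Ct^{(a-\theta)/2},\tag{10}$$
$$\|\bar f_t-\bar f_u\|_P^2\asymp S_0(u,t):=\sum_{j=u}^{t-1}(j-u+1)\|g_j\|_P^2.\tag{11}$$

*Proof. Step 1: $L(\bar f_t)\le Ct^{-\theta}$ and $\|\bar f_t\|_\infty\le C$.* For least squares, $e_t=-(I-\eta B)^{t-1}f^*$, and (A5) and (4) give the claim.

Otherwise $\theta\le1$. Let $p_t$ be the projection of $f^*$ on the eigenvalues $\mu_i\ge1/t$. Then $\|p_t-f^*\|_P^2+\|p_t\|^2/t\le Ct^{-\theta}$ and $\|p_t\|_\infty\le C$. The basic inequality of smooth convex gradient descent is
$$2(t-1)\big(L(\bar f_t)-L(p_t)\big)+\|\bar f_t-p_t\|^2\le\|p_t\|^2.$$
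So the convex function $f\mapsto L(f)+\|f-p_t\|^2/t$ is at most $Ct^{-\theta}$ on the segment $[p_t,\bar f_t]$.

Suppose $\|\bar f_t-p_t\|_\infty>1$, and take $f$ on this segment with $\|f-p_t\|_\infty=1$. This $f$ is bounded, so $|f-p_t|_t^2\le Ct^{-\theta}$ and therefore $1\le Ct^{a-\theta}$. Thus $t\le C$, in which case $\|\bar f_t-p_t\|\le C$. The claim follows.

*Step 2: the lower bound in (11).* We have $g_{j+1}=(I-H_j)g_j$, where $H_j$ is the average of $\nabla^2L$ over $[\bar f_j,\bar f_{j+1}]$. By Step 1, $c\Sigma\preceq H_j\preceq\Sigma/2$. Hence
$$\|g_j\|^2-\|g_{j+1}\|^2\asymp\|g_j\|_P^2,$$
$$\mathcal B(u,t):=L(\bar f_u)-L(\bar f_t)-\langle g_t,\bar f_u-\bar f_t\rangle\asymp\|\bar f_t-\bar f_u\|_P^2.$$
Telescoping gives
$$\mathcal B(u,t)=\sum_{j=u}^{t-1}\big[\mathcal B(j,j+1)+\langle g_{j+1}-g_t,g_j\rangle\big].$$
Since $L$ is convex and $\frac12$-smooth, $\mathcal B(j,j+1)\ge\|g_j-g_{j+1}\|^2$. Moreover,
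$$2\langle g_{j+1}-g_t,g_j\rangle=\|g_{j+1}\|^2-\|g_t\|^2+\|g_j-g_t\|^2-\|g_j-g_{j+1}\|^2 .$$
The $j$-th summand is therefore at least
$$\tfrac12\mathcal B(j,j+1)+\tfrac12(\|g_{j+1}\|^2-\|g_t\|^2)\ge c\sum_{i=j}^{t-1}\|g_i\|_P^2.$$
This proves $\mathcal B\ge cS_0$. In particular $S_0(u,t)\le Cu^{-\theta}$.

*Step 3: proof of (10).* The last bound gives $\sum_{j=2u}^{4u}\|g_j\|_P^2\le Cu^{-1-\theta}$. The norms $\|g_j\|$ are non-increasing and $\frac12\|g_j\|^2\le L(\bar f_j)-L(\bar f_{j+1})$, so $\|g_t\|^2\le Ct^{-1-\theta}$.

By (A2) and Cauchy–Schwarz, $\sum_{j=2u}^{4u}\|g_j\|_\infty\le Cu^{(a-\theta)/2}$. This bounds the series in (10). It also bounds $\|e_t\|_\infty$, taking the uniform limit of $\bar f_t$ as the version of $f^*$.

Since $\ell''$ is Lipschitz,
$$H_{j+1}\preceq(1+C\|g_j\|_\infty+C\|g_{j+1}\|_\infty)H_j.$$
Also $\langle g_{j+1},H_jg_{j+1}\rangle\le\langle g_j,H_jg_j\rangle$. The product of the displayed factors is bounded, so
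$$\|g_t\|_P\le C\|g_j\|_P\quad\text{for }j\le t.\tag{12}$$
Thus $t^2\|g_t\|_P^2\le CS_0(\lceil t/2\rceil,t+1)\le Ct^{-\theta}$. It follows that $t|g_t|_t\le Ct^{-\theta/2}$, which completes (10).

*Step 4: the upper bound in (11).* Convexity gives $L(\bar f_j)-L(\bar f_{j+1})\le\|g_j\|^2$. Hence
$$\mathcal B(u,t)\le\sum_{j=u}^{t-1}\langle g_j-g_t,g_j\rangle=\sum_{j=u}^{t-1}\Big[\|g_j\|^2-\|g_t\|^2-\sum_{i=j}^{t-1}\langle H_ig_i,g_t\rangle\Big].$$
By (12), $|\langle H_ig_i,g_t\rangle|\le C\|g_i\|_P^2$. So the right side is at most $CS_0(u,t)$. ∎

### 4.3 Linearization of the two runs

Write $f_t^1=f_t$ and $f_t^W=\tilde f_t$. For $V\in\{1,W\}$ define
$$z_t=f_t^V-\bar f_t,\qquad v_t=h_t\zeta^V,\qquad w_t=z_t-v_t,$$
$$\xi_t^V=(P-P_n)\big[V(\ell'(\bar f_t)-\ell'(f^*))k_X\big],\qquad\hat H^V=P_n[V\ell''(f^*)k_X\otimes k_X].$$
Below, $m$ stands for either $P$ or $P_n$. For later use, set
$$\omega_{u,t}=\frac12\int_0^1\min(\lambda,1-\lambda)\,\ell''\big((1-\lambda)\bar f_u+\lambda\bar f_t\big)\,d\lambda\in[c,1].$$

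**Lemma 4.4.** *There are $\Xi=\mathcal O(n^{-1/2})$ and an overwhelming event $\Omega$ on which, for both runs and all $t\le T$,*
$$[w]_t\le C\Xi t^{-\gamma},\qquad[\xi^V]_t^*+\|(e_t^\sharp+z_t^\sharp)z_t^\sharp\|_m\le C\Xi t^{-2\gamma},\qquad\|z_t^\sharp\|_\infty\le CT^{-2\gamma}.$$
*On $\Omega$, (9) holds for all $u\le t\le T$ and $\omega\in\{1,\ell''(f^*),W\ell''(f^*),\omega_{u,t}\}$.*

*Proof. Step 1: the linear terms.* By (6) and Lemma 4.1, $[v]_t=\mathcal O(\rho_t)$. By (7), (10) and (3), $[\xi^V]_t^*=\mathcal O(t^{-4\gamma}/\sqrt n)$.

Given the design, (8) and (6) bound the $L^p$ norm of $v_t^\sharp(x)$ by $C_p\sqrt{K/n}\,|k_x|_t^*$. Put $\psi_t(x)=e_t^\sharp(x)+|k_x|_t^*/\sqrt n$. Then $\|\psi_t\|_P\le Ct^{-a/2-4\gamma}$ and $\|\psi_t\|_\infty\le Ct^{-4\gamma}$. Applying (7) to $\psi_t^2$ gives $\|\psi_t\|_m=\mathcal O(t^{-a/2-4\gamma})$.

By the inequalities of Hölder and Minkowski, the conditional $L^p$ norm of $\|(e_t^\sharp+v_t^\sharp)v_t^\sharp\|_m$ is at most $C_p(1+K)\|\psi_t\|_m\sqrt{t^a/n}$. This quantity is therefore $\mathcal O(t^{-4\gamma}/\sqrt n)$. It follows that
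$$\Xi:=n^{-1/2}+\max_{V,m,t}t^{2\gamma}\Big([\xi^V]_t^*+\|(e_t^\sharp+v_t^\sharp)v_t^\sharp\|_m\Big)=\mathcal O(n^{-1/2}).$$
Let $\Omega$ be the event that the listed instances of (9) hold, that $\Xi\le T^\gamma/\sqrt n$, and that $[v]_t\le T^\gamma\rho_t$ for both runs and all $t\le T$. It is overwhelming. We work on $\Omega$.

*Step 2: the forcing term.* Subtracting the recursions gives $w_1=0$ and $w_{t+1}=(I-H)w_t+\phi_t$, where
$$\phi_t=\xi_t^V+(H-\hat H^V)z_t-P_n[Vq_tk_X],\qquad q_t=z_t\int_0^1\big(\ell''(\bar f_t+\lambda z_t)-\ell''(f^*)\big)d\lambda .$$
Here $q_t^\sharp\le C(e_t^\sharp+z_t^\sharp)z_t^\sharp$. By duality, $[P_n(Vqk_X)]_t^*\le C\|q_t^\sharp\|_n$.

Suppose that $t^{a/2}[w]_t\le T^{-2\gamma}$. Then $\|v_t^\sharp\|_\infty+\|w_t^\sharp\|_\infty\le CT^{-2\gamma}$. Using
$$(e^\sharp+z^\sharp)z^\sharp\le(e^\sharp+v^\sharp)v^\sharp+(e^\sharp+2v^\sharp+w^\sharp)w^\sharp$$
together with (9), (10) and (3), we obtain
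$$\|(e_t^\sharp+z_t^\sharp)z_t^\sharp\|_m+[\phi]_t^*\le Ct^{-2\gamma}(\Xi+[w]_t).\tag{13}$$

*Step 3: smoothing.* For $t\ge2$ and $u=\lfloor t/2\rfloor$,
$$w_t=\sum_{j=1}^{t-1}r_{t-1-j}\phi_j,\qquad\dot w_t=r_{t-u}(\phi_u-Hw_u)+\sum_{j=u}^{t-1}r_{t-1-j}\dot\phi_j .$$
By (6),
$$|r_{t-1-j}x|_t\le\frac2{t-j}\sqrt{\frac tj}\,|x|_j^*,\qquad t|r_{t-u}x|_t\le C|x|_u^*,\qquad t\|Hr_{t-u}\|\le C.$$
Summing, and using $2\gamma<1/2$, gives the implication
$$[\phi]_j^*\le\Phi j^{-2\gamma}\text{ for all }j<t\quad\Longrightarrow\quad[w]_t\le C\Phi\,t^{-2\gamma}\log t.\tag{14}$$

*Step 4: induction.* Let $M_1=2$ and $M_t=\max\{M_{t-1},\,C't^{-\gamma}(\log t)(1+M_{t-1})\}$, where $C'$ is the product of the constants in (13) and (14). Since $t^{-\gamma}\log t\to0$, this sequence is bounded.

We claim that $[w]_t\le M_t\Xi t^{-\gamma}$. For $t=1$ this holds because $[w]_1=|\xi_1^V|_1\le2\Xi$. If it holds for all $j<t$, then $j^{a/2}[w]_j\le CT^{-3\gamma}\le T^{-2\gamma}$ for large $n$. So (13) applies at each $j<t$, and (14) gives the claim at $t$. The other assertions now follow from Step 2. ∎

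### 4.4 The criterion and the Jensen gap

Define a metric on the time indices by
$$d(u,t)^2=\|\bar f_t-\bar f_u\|_P^2+(\rho_t-\rho_u)^2,$$
and put $E_t=L(f_t)-\mathrm{crit}(t)$.

**Lemma 4.5.** *Fix $t_\circ\le T$ and $\kappa\in(0,1]$. There is $U_\kappa\ge0$ with $\mathbb EU_\kappa\le C/(\kappa n)$ such that, on $\Omega$,*
$$|E_t-E_{t_\circ}|\le\kappa\,d(t_\circ,t)^2+U_\kappa\quad\text{for all }t\le T.$$

*Proof.* Let $\Psi^{V'}(f)=(P-P_n)[V'(\ell(f)-\ell(f^*))]$. Up to a term that does not depend on $t$,
$$E_t=\Psi^1(f_t^1)+\Psi^1(f_t^W)-\Psi^W(f_t^W).\tag{15}$$
For each of these three terms, Taylor's formula gives
$$\Psi^{V'}(f_t^V)=\Psi^{V'}(\bar f_t)+\langle\zeta^{V'},v_t\rangle+N_t,\tag{16}$$
$$N_t=\langle\zeta^{V'},w_t\rangle+\langle\xi_t^{V'},z_t\rangle+\tfrac12\langle z_t,(H-\hat H^{V'})z_t\rangle+(P-P_n)[V'\chi_t],$$
where $\chi_t=z_t^2\int_0^1(1-\lambda)(\ell''(\bar f_t+\lambda z_t)-\ell''(f^*))\,d\lambda$.

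The mean of $\langle\zeta^{V'},v_t\rangle$ is $\mathbb E[VV']$ times a number that does not depend on the weights. These means cancel in (15), because $1+\mathbb EW-\mathbb EW^2=0$.

*The remainder.* We have $\chi^\sharp\le C(e^\sharp+z^\sharp)(z^\sharp)^2$. On $\Omega$, Lemma 4.4 gives
$$t|\dot N_t|\le C\Xi t^{-\gamma}\big(|\zeta^{V'}|_t^*+[z]_t\big)+\Delta_t[z]_t^2,\qquad[z]_t\le[v]_t+C\Xi=\mathcal O(\rho_t).$$
By (3), $1_\Omega\,t|\dot N_t|/\rho_t=\mathcal O(t^{-\gamma}/\sqrt n)$. Its maximum $\Theta$ over $t$ is thus $\mathcal O(n^{-1/2})$. Since $\rho_t/t\le C\dot\rho_t$, on $\Omega$
$$|N_t-N_{t_\circ}|\le C\Theta|\rho_t-\rho_{t_\circ}|\le\kappa d(t_\circ,t)^2+C\Theta^2/\kappa .$$

*The main term.* Let $G_t=\Psi^{V'}(\bar f_t)+\langle\zeta^{V'},v_t\rangle-\mathbb E\langle\zeta^{V'},v_t\rangle$. To the first part we apply (7), using $|\ell(\bar f_t)-\ell(\bar f_u)|\le C(1+|\varepsilon|)|\bar f_t-\bar f_u|$. To each increment of the second part we apply Lemma 4.1 with $A=\frac j2r_{j-1}\preceq Q_j^{-1}$.

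Together with (11), this gives $\|G_t-G_u\|_{L^4}^2\le CS(u,t)/n$ for $u\le t$, where
$$S(u,t)=S_0(u,t)+\frac1n\Big(\sum_{j=u}^{t-1}\|g_j\|_\infty\Big)^2+(\rho_t-\rho_u)^2 .$$
Each term of $S$ is superadditive, and $S\le Cd^2+C/n$ by Lemma 4.3. Apply Lemma 4.2 and rescale $\kappa$. ∎

Let $J_P$ be defined as $J_n$ with $L$ in place of $R$, and write $J_{P_n}=J_n$.

**Lemma 4.6.** *There are deterministic numbers $D(u,t)\asymp d(u,t)^2$ and a variable $U\ge0$ with $\mathbb EU\le C/n$ such that, on $\Omega$,*
$$|J_m(u,t)-D(u,t)|\le\tfrac1{10}D(u,t)+U\quad\text{for all }u,t\le T,\ m\in\{P,P_n\}.$$

*Proof.* Take $V=1$ and $u<t$. Write $\vartheta=1-u/t$, $\omega=\omega_{u,t}$, $\delta=\bar f_t-\bar f_u$, $A=h_t-h_u$ and $v=A\zeta^1$. By (10), $\|\delta\|_\infty\le C\vartheta$. We first show that
$$\mathbb E\|v\|_P^2\asymp\vartheta^2\rho_t^2\asymp(\rho_t-\rho_u)^2.\tag{17}$$
The second relation is elementary, and the upper bound in the first follows from (6). For the lower bound, let $\lambda_i\asymp i^{-1/s}$ be the eigenvalues of $H$. By (A4),
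$$\mathbb E\|v\|_P^2\ge\frac cn\operatorname{tr}(H^2A^2)\ge\frac{c\vartheta^2}n\sum_{\lambda_i\le1/t}(t\lambda_i)^2(1-\lambda_i)^{2t}\ge c\vartheta^2\rho_t^2.$$

Set $D=P[\omega\delta^2]+\mathbb EP[\omega v^2]$. Then $D\asymp d^2$, where $d=d(u,t)$. The difference $m[\omega(\delta+v)^2]-D$ is a combination of the following five terms. On $\Omega$ they satisfy:

- $P[\omega\delta v]=\mathcal O(\vartheta\|\delta\|_P/\sqrt n)$, by (8), (6) and $|P[\omega\delta k_X]|_t^*\le C\|\delta\|_P$;
- $P[\omega v^2]-\mathbb EP[\omega v^2]=\mathcal O(\vartheta^2\rho_t/\sqrt n)$, by Lemma 4.1 and $A\,P[\omega k_X\otimes k_X]A\preceq C\vartheta^2Q_t^{-1}$;
- $(P_n-P)[\omega\delta^2]=\mathcal O(\vartheta\|\delta\|_P/\sqrt n+\vartheta^2/n)$, by (7);
- $(P_n-P)[\omega\delta v]=\mathcal O\big(t^{a/2}\vartheta\rho_t(\|\delta\|_P/\sqrt n+\vartheta/n)\big)$, by (7) for $\omega\delta Q_t^{-1/2}k_X$ and $|v|_t=\mathcal O(\vartheta\rho_t)$;
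- $(P_n-P)[\omega v^2]=\mathcal O(\Delta_t\vartheta^2\rho_t^2)$, by (9).

By (3) and (17), each of them is $\mathcal O(\vartheta d/\sqrt n)$. Now sum high moments over the pairs $u<t$ with weights $t^{-s/4}$. This gives one variable $\Lambda=\mathcal O(1)$ such that, on $\Omega$, for all pairs and all $\kappa\in(0,1]$,
$$|m[\omega(\delta+v)^2]-D|\le\frac{\Lambda t^{s/4}\vartheta d}{\sqrt n}\le C\kappa d^2+\frac{\Lambda^4}{\kappa^3n}.$$
The last step uses $\Lambda t^{s/4}\le\kappa t^{s/2}+\Lambda^2/\kappa$.

Finally, $J_m(u,t)=m[\hat\omega\,(\delta+v+w_t-w_u)^2]$, where $\hat\omega$ is defined as $\omega_{u,t}$ with $f$ in place of $\bar f$. Lemma 4.4 gives $|\hat\omega/\omega-1|\le CT^{-2\gamma}$ and $\|w_t-w_u\|_m\le C\Xi$. A small fixed $\kappa$ and Young's inequality finish the proof. ∎

### 4.5 Proof of Theorem 3.1

*Location of the oracle.* Write $f_t-f^*=e_t+v_t+w_t$, where $v_t$ is centred. On $\Omega$ the iterates are uniformly bounded. Lemma 4.4 and (17) with $u=1$ therefore give, for $2\le t\le T$,
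$$c\rho_t^2-C/n\le\mathbb EL(f_t)\le C(\|e_t\|_P^2+\rho_t^2).\tag{18}$$
At $t=\lceil n^{1/(\theta+s)}\rceil$ the upper bound is at most $Cn^{-\theta/(\theta+s)}$. Put $T_0=\lceil A_0n^{1/(\theta+s)}\rceil$. If the constant $A_0$ is large enough, the minimum of $\mathbb EL(f_t)$ over $t\le T$ is attained at a deterministic $t_\circ\le T_0$.

*Location of $\hat T$.* On $\Omega$ we have $\|\tilde f_t-f_t-h_t\zeta^{W-1}\|_n\le C\Xi$. By Lemma 4.1, $|\zeta^{W-1}|_{T_0}^*+\Xi\le C\rho_{T_0}$ with overwhelming probability. In that case, for every $t\le T_0$,
$$t^\theta\|\tilde f_t-f_t\|_n^2\le CT_0^\theta\rho_{T_0}^2\le C<\log n .$$

Next take $T_1=\lceil A_1(n\log n)^{1/(\theta+s)}\rceil$, which is below $T\wedge n^{1/\theta}$ for large $n$. Since $(W-1)^2=1$, (17) gives $\mathbb E\|h_{T_1}\zeta^{W-1}\|_P^2\ge c\rho_{T_1}^2$. By Lemma 4.1 and (9), $\|\tilde f_{T_1}-f_{T_1}\|_n^2\ge c\rho_{T_1}^2/2$ with overwhelming probability. For $A_1$ large, the threshold in (1) is then reached by time $T_1$.

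Hence $\Omega'=\Omega\cap\{T_0\le\hat T\le T_1\}$ is overwhelming, which proves (iii). We now work on $\Omega'$, where $t_\circ\le\hat T\le T$.

*Proof of (i).* Comparing $\hat t$ and $\hat u$ with $t_\circ$ in (2) gives
$$\tfrac12\mathrm{crit}(\hat t)+\tfrac12\mathrm{crit}(\hat u)\le\mathrm{crit}(t_\circ)+\tfrac12J_n(\hat t,\hat u)-\tfrac12J_n(\hat t,t_\circ).$$
Also $L(\hat f)=\frac12L(f_{\hat t})+\frac12L(f_{\hat u})-J_P(\hat t,\hat u)$. Lemmas 4.5 and 4.6 yield
$$L(\hat f)-L(f_{t_\circ})\le\frac\kappa2\big(d(t_\circ,\hat t)^2+d(t_\circ,\hat u)^2\big)-\frac7{20}D(\hat t,\hat u)-\frac9{20}D(\hat t,t_\circ)+U_\kappa+2U .$$
Since $d$ is a metric and $D\ge cd^2$, the first three terms have a non-positive sum for a small fixed $\kappa$. Taking expectations proves (i).

*Proof of (ii).* Lemma 4.5 gives $L(f_{\hat t})\le L(f_{t_\circ})+\kappa d(t_\circ,\hat t)^2+U_\kappa$. By Lemma 4.6 and $L\ge0$,
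$$d(t_\circ,\hat t)^2\le C\big(J_P(t_\circ,\hat t)+U\big)\le C\big(L(f_{\hat t})+L(f_{t_\circ})+U\big).$$
Rearrange, rescale $\kappa$ and take expectations.

*Proof of (iv).* For least squares, $\hat H^1$ depends only on the design. Let $\hat h_t$ be $h_t$ with $\hat H^1$ in place of $H$. The conditional covariance of $f_t$ dominates $\frac cn\hat h_t^2\hat H^1$, which increases with $t$. So for every $t\ge T_0$ and both choices of $m$,
$$\mathbb E\|f_t-f^*\|_m^2\ge c\,\mathbb E_0\|f_{T_0}\|_m^2,$$
where $\mathbb E_0$ refers to the model with $f^*=0$ and standard Gaussian noise.

That model satisfies the assumptions, and $J_m(1,t)=\frac\eta8\|f_t\|_m^2$. By Lemma 4.6, the right side is at least $c\rho_{T_0}^2-C/n$. The upper bound in (18) also holds for the in-sample risk. For $A_0$ large, the infimum over all $t$ is therefore attained at some $t_\circ\le T_0$, in either norm. This settles the $L_2(P)$ statement.

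For the in-sample statement, replace $L$ by
$$\tfrac\eta2\|f-f^*\|_n^2=R(f)-R(f^*)+P_n[\varepsilon(f-f^*)].$$
The first term of (15) becomes $P_n[\varepsilon e_t]+\langle\zeta^1,v_t\rangle+\langle\zeta^1,w_t\rangle$. It has the form (16) and obeys the same bounds, so Lemma 4.5 still holds. The proofs of (i) and (ii) then apply with $J_n$ in place of $J_P$. ∎

### 4.6 Proofs of Corollary 3.2 and Proposition 3.3

For the corollary, $\|e_t\|_P^2\le C_\nu t^{-2\nu}$. Use (18) at $t=\lceil n^{1/(2\nu+s)}\rceil$, and then Theorem 3.1.

For the proposition, we measure risk by $\|\cdot\|_P^2$. Let $\varphi_1$ be the leading normalized eigenfunction of $B$, which is bounded. Consider $f^{(0)}=0$ and $f^{(1)}=A\varphi_1/\sqrt n$. Both satisfy (A5) for large $n$.

The oracle risk at $f^{(0)}$ is zero, since $f_1=0$. By (18), the oracle risk at $f^{(1)}$ is at most $C(A^2(1-\eta\mu_1)^{2t-2}+t^s)/n$ for each fixed $t\ge2$. Choosing first $t$ and then $A$ large makes this at most $A^2/(16n)$.

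Suppose that $\check f$ has risk at most $c_1/n$ at $f^{(0)}$. The event $F=\{\|\check f\|_P>A/(2\sqrt n)\}$ then has $\mathbb P_0(F)\le4c_1/A^2$. The likelihood ratio has second moment $(Pe^{A^2\varphi_1^2/n})^n\le e^{2A^2}$ for large $n$. By Cauchy–Schwarz, $\mathbb P_1(F)\le1/2$ if $c_1$ is small.

The risk of $\check f$ at $f^{(1)}$ is then at least $A^2/(8n)$, which exceeds the oracle risk by at least $A^2/(16n)$. ∎

## 5 Conclusion

Under (A1)–(A5), one extra run on half of the data is enough to tune kernel gradient descent to within $C/n$ of the full-sample oracle. This holds for non-quadratic losses, for unknown heteroscedastic noise and, when $a<1$, for some targets outside the RKHS.

The result has several limits.

- It treats gradient descent under random design, whereas [1] also considers ridge regression and fixed designs.
- It needs two-sided eigenvalue decay and $\theta>a$. This excludes the case where $f^*$ is only known to lie in $\mathcal H$ and (A2) holds only with $a=1$.
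- For non-quadratic losses the oracle is restricted to $t\le n^\tau$ with $\tau<1/(a+s)$.
- Leading constant one is proved for the average of two iterates. For a single iterate we obtain $1+\kappa$.
- The length of the run is governed by the lower bound $\theta$, even when the target is smoother.
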